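# RIGIDITY AND ALIASING FOR ONE TIME SLICE OF THE DUALIZING KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dualizing kernel of Rockafellar and Wolenski, taken at a single time $\tau$, encodes the optimal values of all problems of horizon $\tau$ for a fully convex Lagrangian. We ask how much this one slice reveals about the Hamiltonian $H$. Suppose that Hamiltonian trajectories are unique and exist for all time, and that $H$ is $C^{2,\alpha}$ near a saddle point where the linearized problem is controllable and observable. Then every Hamiltonian in the Rockafellar-Wolenski class that has the same slice, smooth or not, has a Hessian at the saddle point and is determined nearby by that Hessian. Under a further condition of uniform strictness, met when $H$ is strongly concave-convex, it is determined everywhere.

Under all these assumptions, the only ambiguity is the choice of a logarithm of one matrix. This yields uniqueness in one state dimension and a sampling theorem with the sharp constant $\pi$. Infinite-dimensional ambiguity can occur if trajectories escape in finite time, if the saddle point is degenerate, or if the slice is known only on a bounded set.

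**Keywords.** Dualizing kernels, Hamilton-Jacobi equations, inverse problems, concave-convex Hamiltonians, aliasing, optimal control.

**AMS subject classification.** Primary: 49N45. Secondary: 49L25, 49N15, 93B30.

## 1. Introduction

A problem of optimal control or the calculus of variations is *fully convex* when its Lagrangian $L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ is convex in state and velocity jointly. The Hamiltonian

$$H(x,y):=\sup_v\{\langle v,y\rangle-L(x,v)\} \tag{1.1}$$

is then concave in $x$ and convex in $y$. Building on [2], Rockafellar and Wolenski [1] study such problems through the *fundamental kernel* $E$ and the *dualizing kernel* $K$:

$$\begin{aligned}E(t,\xi',\xi)&:=\inf\Big\{\int_0^tL(x,\dot x)\,ds\ \Big|\ x(0)=\xi',\ x(t)=\xi\Big\},\\ K(t,\xi,\eta)&:=\inf_{\xi'}\{\langle\xi',\eta\rangle+E(t,\xi',\xi)\}.\end{aligned} \tag{1.2}$$

Their envelope formulas produce from the slice $K(\tau,\cdot,\cdot)$ the value function at time $\tau$ for any initial cost. The slice thus contains all that can be learned by posing problems of horizon $\tau$ and observing their optimal values.

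In this paper we go from $K$ back to $H$. That is easy if $K$ is known for all small $t$, since $H=-\partial K/\partial t$ at $t=0$. Our question is whether a single slice suffices. A Hamiltonian with the same slice as $H$ will be called an *alias* of $H$.

There are two sources of aliases. One is already present in linear-quadratic problems: a matrix can have several logarithms. The other is much larger. Up to a constant, the slice is equivalent to the time-$\tau$ map of the Hamiltonian flow. That map is unchanged when $H$ is composed with a symplectic diffeomorphism commuting with it, and near a hyperbolic rest point such diffeomorphisms depend on arbitrary functions.

Our main result, Theorem 2.3, shows that convexity can remove the second source. Assume that the trajectories of $H$ are unique and global, and that $H$ is $C^{2,\alpha}$ near a nondegenerate saddle point. Then each alias has a Hessian at that point and is determined nearby by it. With uniform strictness added, it is determined everywhere. Nothing is required of the alias beyond the convexity and growth conditions of [1]. Even the local conclusion draws on the data at infinity: in the smooth, definite case, no bounded part of the slice determines $H$ on any open set (Theorem 5.4).

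Several neighboring problems have been studied. Colombo and Perrollaz [3], Esteve and Zuazua [4], and Misztela and Plaskacz [5] also observe a Hamilton-Jacobi equation at one time, but they take $H$ as known and seek the initial cost. Yakovenko [6] finds obstructions to embedding a discrete Bellman operator in continuous-time dynamics, which is the existence question corresponding to ours. Aliasing for linear systems is classical; see Phillips [7]. Zeng, Yue, Mauroy, Gonçalves and Yuan [8] obtain a sampling theorem for nonlinear systems by comparing Koopman generators on an invariant space of observables where they are bounded. We assume no such space, and Theorem 2.3 places no bound on $\tau$. We know of no earlier result of its kind.

The proof starts from Rockafellar's observation [9] that $\langle x_1-x_2,y_1-y_2\rangle$ is nondecreasing along any pair of trajectories, which he used in [10] to study stable and unstable sets. Two ideas are borrowed from geometry. The first is that a pair of smooth transverse Lagrangian foliations is a rigid structure (Hess [11], Kanai [12]). The second is Otal's cross ratio [13], the symplectic area of a quadrilateral with stable and unstable sides. Smooth foliations are not available here, so we construct the area directly from convexity. We then argue in the spirit of H. Cartan's uniqueness theorem and Newman's theorem on small orbits [14].

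The assumptions and the main theorem are stated in §2. Invariants common to all aliases are developed in §3 and used in §4 to prove the theorem. Consequences and counterexamples occupy §5.

## 2. Aliases and the Rigidity Theorem

We call $H$ *admissible* if it is finite, concave in $x$ and convex in $y$, and there are finite convex functions $f_1,f_2$ and a constant $c$ with

$$-f_2(x)-c(1+|x|)|y|\le H(x,y)\le f_1(y)+c(1+|y|)|x|. \tag{2.1}$$

By [1; Proposition 2.2], these functions correspond one-to-one under (1.1) to the Lagrangians treated in [1]. A *trajectory* is a locally absolutely continuous solution of

$$\dot x\in\partial_yH(x,y),\qquad-\dot y\in\partial_xH(x,y). \tag{2.2}$$

Subgradients are meant in the convex or concave sense, according to the variable.

**Proposition 2.1** [1] (properties of the kernels). *Let $H$ be admissible and $t\ge0$.*

(a) *$K(t,\xi,\eta)$ is finite, convex in $\xi$ and concave in $\eta$. The slices $K(t,\cdot,\cdot)$ and $E(t,\cdot,\cdot)$ determine each other.*

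(b) *Some trajectory over $[0,t]$ leads from $(\xi',\eta)$ to $(\xi,\eta')$ if and only if $\eta'\in\partial_\xi K(t,\xi,\eta)$ and $\xi'\in\partial_\eta K(t,\xi,\eta)$.*

(c) *$K(0,\xi,\eta)=\langle\xi,\eta\rangle$, and $K$ is continuously differentiable in $t$, with $\partial K/\partial t=-H(\xi,\eta')$ for every $\eta'\in\partial_\xi K(t,\xi,\eta)$.*

**Proof.** See formulas (2.4), (2.5) and Theorems 2.5, 4.1 and 3.1 of [1]. □

Fix $\tau>0$. An *alias* of $H$ is an admissible $\tilde H$ whose kernel satisfies $\tilde K(\tau,\cdot,\cdot)=K(\tau,\cdot,\cdot)$. In particular, $H$ is an alias of itself. For $z=(x_z,y_z)\in\mathbb R^{2n}$, put

$$Q(z):=\langle x_z,y_z\rangle,\qquad Jz:=(y_z,-x_z).$$

Where $H$ is differentiable, (2.2) reads $\dot z=J\nabla H(z)$.

**Basic Assumptions (B).**

(B1) *Every point lies on a trajectory defined on all of $\mathbb R$, and two trajectories that agree at one time agree wherever both are defined.*

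(B2) *$H$ has a saddle point $\bar z$ and is $C^{2,\alpha}$ near it for some $\alpha\in(0,1]$. The matrix $M:=J\nabla^2H(\bar z)$ satisfies $Q(e^{\tau M}z)>Q(z)$ for all $z\ne0$.*

(B3) *There is $\mu>0$ such that the difference $\Delta(t)$ of any two trajectories over $[0,\tau]$ satisfies*

$$Q(\Delta(\tau))-Q(\Delta(0))\ge\mu\int_0^\tau|\Delta(t)|^2dt.$$

Along the linearized system, $Q$ has derivative $\langle H_{yy}y,y\rangle-\langle H_{xx}x,x\rangle$, the blocks being evaluated at $\bar z$. If its first equation is written $\dot x=Ax+H_{yy}y$, the inequality in (B2) therefore says that $(A,H_{yy})$ is controllable and $(H_{xx},A)$ is observable.

**Example 2.2** (cases covered). *In each of the following cases, $H$ is admissible and (B1)–(B3) hold for every $\tau$.*

(a) *$H$ is $C^3$ with bounded Hessian, and $H_{yy}\ge\mu I$, $H_{xx}\le-\mu I$ for some $\mu>0$.*

(b) *$H(x,y)=\langle Ax,y\rangle-G(x)+F^*(B^*y)$ comes from a controllable system $\dot x=Ax+Bu$ with running cost $G(x)+F(u)$, where $G$ and $F$ are $C^3$ and their Hessians lie between two positive multiples of $I$.*

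**Detail.** In both cases $\nabla H$ is Lipschitz. This gives (B1), and it gives (2.1) through the gradient inequalities at $x=0$ and at $y=0$. In (a) there is a saddle point, and $(d/dt)Q(\Delta)\ge\mu|\Delta|^2$.

In (b), a saddle point comes from minimizing $G(x)+F(u)$ subject to $Ax+Bu=0$. We have

$$(d/dt)Q(\Delta)\ge c\big(|\Delta x|^2+|B^*\Delta y|^2\big),\qquad \Delta\dot y=-A^*\Delta y+O(|\Delta x|).$$

Controllability bounds the $L^2(0,\tau)$ norm of $\Delta y$ by a constant times the sum of those of $B^*\Delta y$ and $\Delta x$, and (B3) follows. The same estimates for the linearized systems give (B2). □

If a closed convex control constraint is added in (b), with the equilibrium control in its interior, (B1) and (B2) persist.

**Theorem 2.3** (rigidity). *Let $H$ be admissible and satisfy (B1) and (B2).*

(a) *Every alias $\tilde H$ satisfies (B1) and has an expansion*

$$\tilde H(\bar z+z)=H(\bar z)+\tilde h(z)+o(|z|^2),$$

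*where $\tilde h$ is a concave-convex quadratic form. The matrix $\tilde M:=J\nabla^2\tilde h$ satisfies $e^{\tau\tilde M}=e^{\tau M}$.*

(b) *There is a neighborhood $U$ of $\bar z$, depending only on $H$ and $\tau$, such that any two aliases with the same matrix $\tilde M$ agree on $U$ and have the same trajectories through the points of $U$.*

(c) *If (B3) holds too, any two aliases with the same matrix $\tilde M$ are identical.*

The proof will be completed in §4. Until then we assume (B1) and (B2), and we normalize to $\bar z=0$, $H(0)=0$. This loses nothing. Passing to $H(\bar z+\cdot)-H(\bar z)$ preserves admissibility and turns $E$ into

$$E(t,\xi'+\bar x,\xi+\bar x)-\langle\xi-\xi',\bar y\rangle+tH(\bar z),$$

so the same translation and subtraction carry aliases to aliases.

## 3. Invariants Shared by All Aliases

The first step is to see that an alias, however nonsmooth, has a flow.

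**Proposition 3.1** (flows of aliases). *Every alias $\tilde H$ satisfies (B1). Its flow $\tilde S_tz$ is continuous in $(t,z)$, and $\tilde S_\tau=S_\tau$, where $S_t$ is the flow of $H$. Each slice $\tilde K(t,\cdot,\cdot)$ is $C^1$. Exactly one trajectory of $\tilde H$ has $x(t)=\xi$ and $y(0)=\eta$, and it satisfies*

$$\big(y(t),x(0)\big)=\nabla\tilde K(t,\xi,\eta), \tag{3.1}$$

*the gradient being taken in $(\xi,\eta)$.*

**Proof.** By Proposition 2.1(b), the endpoint pairs of $\tilde H$-trajectories of duration $\tau$ are exactly the pairs $(z,S_\tau z)$. Since $S_\tau$ is bijective, concatenation gives a trajectory on $\mathbb R$ through each point, and extends any trajectory on a compact interval to $\mathbb R$.

Let $z(\cdot)$ and $w(\cdot)$ be two such trajectories with $z(0)=w(0)$. The past of $z$ followed by the future of $w$ is again a trajectory. Hence $w(t)=S_\tau z(t-\tau)=z(t)$ for $0\le t\le\tau$, and applying powers of $S_\tau$ gives equality for all $t$. Continuity follows from uniqueness, since the right side of (2.2) is upper semicontinuous with nonempty compact convex values [15; §35], [16; §8].

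In Proposition 2.1(b) the subgradients $\eta'$ and $\xi'$ can be chosen independently. Forward and backward uniqueness therefore make both unique, so the slice is $C^1$ by [15; 35.7, 35.8]. □

Let $\mathcal G$ be the group of homeomorphisms of $\mathbb R^{2n}$ generated by the flows of all aliases. Each of its elements commutes with $S_\tau$.

For an alias $\tilde H$, let $a_t(z):=\int_0^t\tilde L(x,\dot x)\,ds$ be the action along the trajectory starting at $z$. For two points $z,w$, define

$$\begin{aligned}\lambda(z,w)&:=\tfrac12\langle y_z+y_w,\,x_w-x_z\rangle,\\ q(t)&:=Q(\tilde S_tw-\tilde S_tz),\\ \sigma(t)&:=\lambda(\tilde S_tz,\tilde S_tw)-a_t(w)+a_t(z).\end{aligned}$$

Write $z\sim_+w$ if $q(t)\le0$ for all $t$, and $z\sim_-w$ if $q(t)\ge0$ for all $t$. These relations are symmetric; we do not assume them to be transitive. A *quadrilateral* is a quadruple $(z,p,w,p')$ with

$$z\sim_+p\sim_-w\sim_+p'\sim_-z.$$

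**Proposition 3.2** (invariance of area). *For every alias,*

$$|\dot\sigma(t)|\le\tfrac12\dot q(t)\quad\text{for a.e. }t. \tag{3.2}$$

*The relations $\sim_\pm$ do not depend on the alias. When $z\sim_\pm w$, the limit $\sigma_\pm(z,w):=\lim_{t\to\pm\infty}\sigma(t)$ exists and does not depend on the alias. Every $g\in\mathcal G$ preserves both relations, and preserves the area of any quadrilateral, defined as*

$$\sigma_+(z,p)+\sigma_-(p,w)+\sigma_+(w,p')+\sigma_-(p',z). \tag{3.3}$$

**Proof.** By [15; 37.5], the Hamiltonian system for $\tilde H$ is equivalent to $(\dot y,y)\in\partial\tilde L(x,\dot x)$. Along a trajectory, $\tilde L(x,\dot x)=\langle y,\dot x\rangle-\tilde H(x,y)$ is locally bounded. Along two trajectories, the subgradient inequalities give

$$\frac d{dt}\langle y_z,x_w-x_z\rangle\le\tilde L(x_w,\dot x_w)-\tilde L(x_z,\dot x_z)\le\frac d{dt}\langle y_w,x_w-x_z\rangle.$$

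The outer terms have mean $d\lambda/dt$ and difference $\dot q$. This proves (3.2). Thus $q$ is nondecreasing, and $\sigma$ converges in any time direction in which $q$ is bounded.

The left inequality remains valid with any arc in place of $x_w$. Integrating it shows that $a_\tau(z)=E(\tau,x_z,x_{S_\tau z})$. Consequently the numbers $q(k\tau)$ and $\sigma(k\tau)$, $k\in\mathbb Z$, are the same for all aliases. They determine $\sim_\pm$ and $\sigma_\pm$.

To see how $\tilde S_t$ acts, we may therefore compute with the alias that generates it. It merely shifts $q$ in time, so it preserves the relations, and

$$\sigma_\pm(\tilde S_tz,\tilde S_tw)=\sigma_\pm(z,w)+a_t(w)-a_t(z).$$

The added terms cancel around a quadrilateral. □

Convexity of the kernel lets the nondegeneracy at $0$ control points arbitrarily far away. Put $m(s):=\min\{s,s^2\}$. From now on $q$ and $\sigma$ are computed with $H$, and $c,C$ denote positive constants that may change from line to line.

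**Proposition 3.3** (growth of $Q$). *For all $z$ in some neighborhood of $0$ and all $w\in\mathbb R^{2n}$,*

$$q(\tau)-q(0)\ge c\,m(|y_w-y_z|),\qquad q(0)-q(-\tau)\ge c\,m(|x_w-x_z|). \tag{3.4}$$

*Moreover:*

(a) *There is $\ell$ such that $|\tilde S_tz|\le\ell|z|$ for all aliases, all $|t|\le\tau$ and all small $z$. Hence each $g\in\mathcal G$ fixes $0$ and has $gz=O(|z|)$ near $0$.*

(b) *If $Q(S_{k\tau}w)$ stays bounded as $k\to\infty$, then $S_{k\tau}w\to0$. The same holds as $k\to-\infty$.*

**Proof.** Label trajectories over $[0,\tau]$ by $\zeta=(x(\tau),y(0))$, and set $T\zeta:=(\nabla_\xi K,-\nabla_\eta K)(\tau,\zeta)$. For labels $\zeta,\zeta'$, formula (3.1) gives

$$q(\tau)-q(0)=\langle T\zeta'-T\zeta,\zeta'-\zeta\rangle,$$

so $T$ is monotone. Small labels belong to trajectories starting near $0$, where $S_\tau$ is $C^1$ with $S_\tau'(0)=e^{\tau M}$. By (B2), there is then $r>0$ such that the displayed quantity is at least $c|\zeta'-\zeta|^2$ when $|\zeta|,|\zeta'|\le2r$.

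For $|\zeta|\le r$ and any $\zeta'\neq\zeta$, take $\zeta''$ on the segment $[\zeta,\zeta']$ at distance $\min\{r,|\zeta'-\zeta|\}$ from $\zeta$. Monotonicity yields

$$\langle T\zeta'-T\zeta,\zeta'-\zeta\rangle\ge\langle T\zeta''-T\zeta,\zeta'-\zeta\rangle\ge c|\zeta''-\zeta|\,|\zeta'-\zeta|.$$

Using this on $[0,\tau]$ and on $[-\tau,0]$ gives (3.4).

Taking $z=0$ in (3.4) and adding, we obtain

$$c\,m(|w|)\le Q(S_\tau w)-Q(S_{-\tau}w).$$

This implies (b), since a bounded monotone sequence has increments tending to zero. For $w=\tilde S_tz$ with $|t|\le\tau$, monotonicity of $Q$ along the flow of $\tilde H$ is available once we know that this flow fixes $0$. It does, because it commutes with $S_\tau$, whose only fixed point is $0$ by the last inequality. Therefore

$$c\,m(|\tilde S_tz|)\le Q(S_{2\tau}z)-Q(S_{-2\tau}z)\le C|z|^2$$

for small $z$, which proves (a). □

We next compute areas near $0$. By (B2), the system $\dot z=Mz$ has no nonzero constant or periodic solution, so $M$ has no eigenvalue on the imaginary axis. Write $z=z^s+z^u$ for the decomposition along its stable and unstable subspaces. Letting $t\to\pm\infty$ in $Q(e^{tM}z)$ shows that $Q$ is negative definite on the first and positive definite on the second. The invariant symplectic form $\omega(z,w):=\langle Jz,w\rangle$ vanishes on each subspace, so it pairs them nondegenerately. Thus

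$$P(z):=\omega(z^s,z^u)$$

is a nondegenerate quadratic form. We denote closed balls by $\mathbb B(z,r)$, and $\mathbb B(0,r)$ by $\mathbb B_r$.

**Proposition 3.4** (related points near the saddle). *There is $\theta>0$ such that, for all small $\rho$ and all $z,w\in\mathbb B_\rho$ with $z\sim_+w$,*

$$|(w-z)^u|\le C\rho^\theta|w-z|,\qquad|\sigma_+(z,w)-\lambda(z,w)|\le C\rho^\theta|w-z|^2.$$

*The same holds for $\sim_-$, with $(w-z)^s$ and $\sigma_-$.*

**Proof.** Let $\Lambda$ be a Lipschitz constant for $\nabla H$ on a ball about $0$ where $H$ is $C^{2,\alpha}$. Define $t_\rho$ by $e^{4\Lambda t_\rho}=\rho^{-\alpha}$. On $[0,t_\rho]$ both trajectories have norm at most $\rho e^{\Lambda t}\le\rho^{3/4}$, so they stay in that ball. Their difference satisfies

$$|\Delta(t)|\le e^{\Lambda t}|\Delta(0)|,\qquad|\dot\Delta-M\Delta|\le C\rho^\alpha e^{2\Lambda t}|\Delta(0)|.$$

Variation of constants gives

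$$|\Delta(t_\rho)-e^{t_\rho M}\Delta(0)|\le C\rho^{\alpha/2}|\Delta(0)|. \tag{3.5}$$

Since $e^{tM}$ decays exponentially on the stable subspace, $|\Delta(t_\rho)^s|\le C\rho^\theta|\Delta(0)|$ for some $\theta\in(0,\alpha/4]$. We have $Q(\Delta(t_\rho))\le0$, while $Q$ is positive definite on the unstable subspace. Hence

$$|\Delta(t_\rho)|\le C|\Delta(t_\rho)^s|\le C\rho^\theta|\Delta(0)|. \tag{3.6}$$

The first estimate follows from (3.5), (3.6) and $|\Delta(0)^u|\le C|e^{t_\rho M}\Delta(0)^u|$.

By (3.2) and (3.6), $|\sigma_+-\sigma(t_\rho)|\le\frac12|q(t_\rho)|\le C\rho^\theta|\Delta(0)|^2$. On $[0,t_\rho]$, substituting $L=\langle y,\dot x\rangle-H$ and using (2.2) gives

$$\dot\sigma=H(S_tw)-H(S_tz)-\tfrac12\langle\nabla H(S_tz)+\nabla H(S_tw),\Delta\rangle.$$

This is the error in the trapezoid rule, and it is $O(|\Delta|^{2+\alpha})$. Therefore

$$|\sigma(t_\rho)-\sigma(0)|\le C\rho^\alpha e^{3\Lambda t_\rho}|\Delta(0)|^2=C\rho^{\alpha/4}|\Delta(0)|^2.$$

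Since $\sigma(0)=\lambda(z,w)$, the second estimate follows. For $\sim_-$, argue backward in time. □

**Theorem 3.5** (approximate isometry). *There are $C,\rho_0>0$ such that, whenever $\rho\le\rho_0$, $g\in\mathcal G$ and $z,w,gz,gw\in\mathbb B_\rho$,*

$$|P(gw-gz)-P(w-z)|\le C\rho^\theta\big(|w-z|^2+|gw-gz|^2\big). \tag{3.7}$$

*The constants do not depend on $g$.*

**Proof.** Let $z,w\in\mathbb B_\rho$ and $\Delta=w-z$. Consider any $p\in\mathbb R^{2n}$ with

$$Q(S_\tau p-S_\tau z)\le0\le Q(S_{-\tau}p-S_{-\tau}w), \tag{3.8}$$

and write $p=(x_w+b,\,y_z+b')$. By (3.4),

$$c\,m(|b|)+c\,m(|b'|)\le Q(p-w)-Q(p-z)\le|\Delta|\,(|b|+|b'|).$$

For small $\rho$ this forces $|p-z|\le C|\Delta|$.

For $t\ge\tau$, Proposition 3.1 supplies a trajectory having the same $x$-component as $S_tz$ at time $t$, and the same $y$-component as $S_{-t}w$ at time $-t$. Its position $p_t$ at time $0$ satisfies

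$$Q(S_sp_t-S_sz)\le0\le Q(S_sp_t-S_sw)\quad\text{for }|s|\le t. \tag{3.9}$$

In particular (3.8) holds, so $p_t$ is bounded. Any cluster point $p$ as $t\to\infty$ has $z\sim_+p\sim_-w$. Exchanging $z$ and $w$, we see that a quadrilateral $(z,p,w,p')$ exists.

In *every* such quadrilateral, the first paragraph shows that all sides have length $O(|\Delta|)$. Proposition 3.4, applied in $\mathbb B_{C\rho}$, gives

$$p=z+\Delta^s+O(\rho^\theta|\Delta|),\qquad p'=z+\Delta^u+O(\rho^\theta|\Delta|).$$

It also allows $\sigma_\pm$ to be replaced by $\lambda$ in (3.3), with error $O(\rho^\theta|\Delta|^2)$. The four values of $\lambda$ sum to $\frac12\omega(\Delta,p'-p)$. The area is therefore

$$P(\Delta)+O(\rho^\theta|\Delta|^2).$$

The same conclusion applies to the quadrilateral $(gz,gp,gw,gp')$, which has the same area by Proposition 3.2. □

## 4. Linearization at the Saddle Point

An exact isometry of a nondegenerate quadratic form is affine. We need a quantitative version of this fact.

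**Proposition 4.1** (affine approximation). *For each $\kappa\ge1$ there are $\rho_\kappa,C_\kappa>0$ with the following property. Let $g\in\mathcal G$ and $\rho\le\rho_\kappa$. Suppose that $\mathbb B(z_0,2r)$ and its image under $g$ lie in $\mathbb B_\rho$, and that $|gz-gz_0|\le\kappa r$ on $\mathbb B(z_0,2r)$. Let $D$ be the matrix with columns $[g(z_0+re_j)-gz_0]/r$. Then*

$$|gz-gz_0-D(z-z_0)|\le C_\kappa\rho^\theta r\quad\text{on }\mathbb B(z_0,2r).$$

**Proof.** Write $P(z)=\langle Nz,z\rangle$ with $N$ symmetric and invertible. Apply (3.7) to the three pairs among $z_0$, $z$, $z_0+re_j$, and polarize. This gives

$$D^*N(gz-gz_0)=N(z-z_0)+O(\rho^\theta r).$$

Taking $z=z_0+re_i$, we get $D^*ND=N+O(\rho^\theta)$. As $D$ is bounded in terms of $\kappa$, it has a bounded inverse for small $\rho$. The two relations give $D^*N[gz-gz_0-D(z-z_0)]=O(\rho^\theta r)$, and the claim follows. □

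**Proposition 4.2** (differentiability). *For each $\ell\ge1$ there are $r_\ell,C'_\ell>0$ such that, if $g\in\mathcal G$, $0<r\le r_\ell$ and $|gz|\le\ell|z|$ on $\mathbb B_r$, then $g$ is differentiable at $0$ and*

$$|gz-g'(0)z|\le C'_\ell|z|^{1+\theta}\quad\text{on }\mathbb B_r.$$

*In particular, every $g\in\mathcal G$ is differentiable at $0$.*

**Proof.** For $k\ge1$, put $s_k=2^{-k}r$. Apply Proposition 4.1 on $\mathbb B_{2s_k}$ with $\kappa=2\ell$ and $\rho=2\ell s_k$. We obtain matrices $D_k$ with $|gz-D_kz|\le Cs_k^{1+\theta}$ on that ball. Comparison on $\mathbb B_{s_k}$ gives $\|D_{k+1}-D_k\|\le Cs_k^\theta$, so $D_k$ has a limit $D$ with $\|D_k-D\|\le Cs_k^\theta$. For $s_k<|z|\le2s_k$, it follows that $|gz-Dz|\le C|z|^{1+\theta}$. The last assertion uses Proposition 3.3(a). □

**Theorem 4.3** (maps tangent to the identity). *Let $\mathcal N:=\{g\in\mathcal G\mid g'(0)=I\}$.*

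(a) *There is an open ball $U$ about $0$ that is fixed pointwise by every $g\in\mathcal N$.*

(b) *Under (B3), $\mathcal N$ contains only the identity.*

**Proof.** Choose $\bar r\le r_2$ with $C'_2\bar r^{\,\theta}\le\frac12$. Given $g\in\mathcal N$, let $r>0$ be the largest number not exceeding $\bar r$ such that $|gz|\le2|z|$ on $\mathbb B_r$. Proposition 4.2 improves this bound to $\frac32|z|$, so continuity forces $r=\bar r$. Hence

$$\delta(z):=\sup_{g\in\mathcal N}|gz-z|\le C'_2|z|^{1+\theta}\quad\text{on }\mathbb B_{\bar r}. \tag{4.1}$$

Set $R=24\sqrt{2n}$. Take $\rho\le\min\{\bar r,\rho_4\}$ so small that $C_4R\rho^\theta\le\frac12$ and $(2R+1)\bar\delta\le\rho/2$, where $\bar\delta:=C'_2\rho^{1+\theta}$. We claim that $\delta=0$ on $\mathbb B_{\rho/2}$.

Suppose $\delta(z_1)>0$ at a point of that ball. For as long as possible, choose $z_{j+1}\in\mathbb B(z_j,R\delta(z_j))$ with $\delta(z_{j+1})>2\delta(z_j)$. Inductively, $\sum_{i\le j}\delta(z_i)\le2\delta(z_j)\le2\bar\delta$, so all these balls lie in $\mathbb B(z_1,2R\bar\delta)\subset\mathbb B_{\rho-\bar\delta}$. Since $\delta\le\bar\delta$ there, the process stops. It yields a point $z_0$ with

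$$d:=\delta(z_0)>0,\qquad\delta\le2d\ \text{ on }\mathbb B(z_0,Rd).$$

This ball and all its images under $\mathcal N$ lie in $\mathbb B_\rho$.

For any $g\in\mathcal N$, Proposition 4.1 applies with $r=Rd/2$ and $\kappa=4$. Each column of $D-I$ has length at most $3d/r=6/R$, so $\|D-I\|\le\frac14$. The approximation error is at most $d/4$. Evaluating at $z=gz_0$, and using $g^2\in\mathcal N$, we find

$$d\ge|g^2z_0-z_0|\ge2|gz_0-z_0|-d/2.$$

The supremum over $g$ gives $d\ge3d/2$, a contradiction. This proves (a).

Now assume (B3). Then $z\sim_+w$ if and only if $t\mapsto S_tw-S_tz$ belongs to $L^2(0,\infty)$. Necessity follows by summing (B3) over consecutive intervals. Sufficiency holds because a nondecreasing function $q$ that is integrable on $(0,\infty)$ is nonpositive. Thus $\sim_+$ is transitive, and so likewise is $\sim_-$.

Next, for arbitrary $z,w$ there is $p$ with $z\sim_+p\sim_-w$. To see this, take $p_t$ as in (3.9), and write $p(s)=S_sp_t$. For $|s|\le\tau$, the difference of the two values of $Q$ in (3.9) is affine in $p(s)$. Each therefore has absolute value at most $C(1+|p(s)|)$, with $C$ independent of $t$. By (B3) and monotonicity,

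$$\begin{aligned}\mu\int_0^\tau|p(u)-S_uz|^2du&\le-Q(p(s)-S_sz)\le C(1+|p(s)|)&&\text{for }s\in[-\tau,0],\\ \mu\int_{-\tau}^0|p(u)-S_uw|^2du&\le Q(p(s)-S_sw)\le C(1+|p(s)|)&&\text{for }s\in[0,\tau].\end{aligned}$$

Averaging in $s$ and adding gives $\|p\|^2\le C(1+\|p\|)$ in the norm of $L^2(-\tau,\tau)$. Hence $p(\cdot)$ meets a fixed bounded set during $[-\tau,\tau]$, and $p_t$ is bounded by continuity of the flow. Any cluster point serves.

Finally, let $g\in\mathcal N$ and $w\in\mathbb R^{2n}$. Choose $p$ with $w\sim_+p\sim_-0$. By Proposition 3.3(b), $S_{-k\tau}p\in U$ for large $k$. Since $g$ commutes with $S_\tau$, it fixes $p$. Thus $gw\sim_+p\sim_+w$, and so $gw\sim_+w$. Symmetrically, $gw\sim_-w$. The function $q$ of the pair $w,gw$ vanishes identically, and (B3) gives $gw=w$. □

**Proof of Theorem 2.3.** Let $\tilde H$ be an alias. It satisfies (B1) by Proposition 3.1. By Propositions 3.3(a) and 4.2, the maps $r^{-1}\tilde S_t(r\,\cdot)$ converge to $\tilde S_t'(0)$ as $r\searrow0$, uniformly on bounded sets and for $|t|\le\tau$. These derivatives therefore form a continuous one-parameter group $e^{t\tilde M}$, and $e^{\tau\tilde M}=e^{\tau M}$. For (a), we must show that this $\tilde M$ comes from a second-order expansion of $\tilde H$.

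Since $0$ is a rest point, Proposition 2.1 gives $\tilde K(t,0,0)=-t\tilde H(0)$. Comparison with $K$ at $t=\tau$ shows that $\tilde H(0)=0$. Put

$$H_r(z):=r^{-2}\tilde H(rz),\qquad K_r(t,\zeta):=r^{-2}\tilde K(t,r\zeta).$$

Let $\pi_{r,t}$ send an initial point to the label $(x(t),y(0))$ of its trajectory under the rescaled flow. This is a continuous bijection by Proposition 3.1. It converges uniformly on bounded sets to the corresponding linear map $\pi_t$ for $e^{t\tilde M}$. Since $\pi_0=I$, the maps $\pi_t$ are invertible on some interval $[0,t_0]$ with $t_0\le\tau$.

Brouwer's theorem, applied to $z\mapsto z-\pi_t^{-1}(\pi_{r,t}z-\zeta)$ on a small ball about $\pi_t^{-1}\zeta$, shows that $\pi_{r,t}^{-1}\to\pi_t^{-1}$. The convergence is uniform on bounded sets and for $t\in[0,t_0]$. By (3.1), $\nabla K_r(t,\cdot)$ converges in the same way to a linear map depending smoothly on $t$. Since $K_r(t,0)=0$, the functions $K_r(t,\cdot)$ converge to a quadratic form $k(t,\cdot)$. Expanding (3.1) for the linear flow gives

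$$\nabla k(t,\zeta)=(\eta,\xi)+tJ\tilde M\zeta+O(t^2),\qquad\zeta=(\xi,\eta).$$

The quadratic form $\tilde h:=-(\partial k/\partial t)(0,\cdot)$ thus has $J\nabla^2\tilde h=\tilde M$.

By Proposition 2.1(c) and the mean value theorem,

$$\frac{K_r(0,\zeta)-K_r(t,\zeta)}t=H_r\big(\xi,\nabla_\xi K_r(s,\zeta)\big)\quad\text{for some }s\in(0,t).$$

Let $t$ tend to $0$ sufficiently slowly as $r\searrow0$. For each $(\xi,\eta)$, we obtain points $\eta_r\to\eta$ with $H_r(\xi,\eta_r)\to\tilde h(\xi,\eta)$.

Fix $\xi$. Applying this at the vertices of a large simplex bounds the convex functions $H_r(\xi,\cdot)$ from above on any given ball, for small $r$. Applying it at the center then bounds them from below on a smaller ball. They are therefore locally equi-Lipschitz, and $H_r(\xi,\eta)\to\tilde h(\xi,\eta)$. By [15; 35.4], the convergence is locally uniform and $\tilde h$ is concave-convex. This proves (a).

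Let $H^1,H^2$ be aliases with the same matrix, and let $S^1_t,S^2_t$ be their flows. Then $S^1_{-t}S^2_t\in\mathcal N$ for every $t$, so the flows agree on the ball $U$ of Theorem 4.3. At almost every $z\in U$ both Hamiltonians are differentiable. By upper semicontinuity of subgradients, the common trajectory through such a point has initial velocity $J\nabla H^1(z)=J\nabla H^2(z)$. The locally Lipschitz function $H^1-H^2$ is thus constant on $U$, and it vanishes at $0$. This proves (b). Under (B3), the same argument works with $U=\mathbb R^{2n}$ and proves (c). □

## 5. Application to Uniqueness and Its Limits

Theorem 2.3 lets criteria for the uniqueness of a matrix logarithm be applied to the nonlinear problem.

**Corollary 5.1** (uniqueness criteria). *Let $H$ be admissible and satisfy (B1)–(B3).*

(a) *If $M$ has $2n$ distinct real eigenvalues, as it always does for $n=1$, then $H$ has no alias other than itself.*

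(b) *If $\|\nabla^2H(\bar z)\|<\pi/\tau$, then $H$ is the only alias with $\|\nabla^2\tilde h\|<\pi/\tau$.*

(c) *Suppose no two eigenvalues of $M$ differ by a nonzero integer multiple of $2\pi i/\tau$. For any alias $\tilde H\ne H$, the maps $S_{-t}\tilde S_t$ form a nontrivial $\tau$-periodic flow commuting with the flow of $H$.*

(d) *If $H$ is a polynomial of degree two, so is every alias.*

**Proof.** In (a), $\tilde M$ commutes with $e^{\tau M}$, which has distinct positive eigenvalues. It is therefore diagonal in the same real basis, and must equal $M$. For $n=1$, the eigenvalues of $M$ are real and distinct because $M$ has trace zero and no eigenvalue on the imaginary axis.

In (b), the spectra of $\tau M$ and $\tau\tilde M$ lie in the strip $|\operatorname{Im}|<\pi$. Both matrices are then the principal logarithm of $e^{\tau M}$ [17; Theorem 1.31].

In (c), the function $s\mapsto e^{\tau s}$ has an analytic inverse near the spectrum of $M$. Hence $M$ is a polynomial in $e^{\tau M}$ and commutes with $\tilde M$. The commutators of the two flows belong to $\mathcal N$, so they are trivial by Theorem 4.3(b). The resulting flow $S_{-t}\tilde S_t$ is nontrivial since $\tilde M\ne M$.

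In (d), normalize as in §2. The form $\tilde h$ is admissible and has the same time-$\tau$ map as $H$. By Proposition 2.1, the two slices have the same gradient and both vanish at the origin. So $\tilde h$ is an alias with matrix $\tilde M$, and Theorem 2.3(c) gives $\tilde H=\tilde h$. □

For the Hamiltonians of Example 2.2, part (c) gives an alternative. Either the flow commutes with a nontrivial circle action, or the slice determines $H$ among all admissible Hamiltonians for every $\tau$ outside a discrete set. Symmetry can indeed produce aliases.

**Example 5.2** (rotational aliases). *Let $H$ be admissible. Suppose $e^{\tau A}=I$ and $L(e^{tA}x,e^{tA}v)=L(x,v)$ for all $t$. Then $H(x,y)+\langle Ax,y\rangle$ is an alias of $H$. In particular, the constant $\pi$ in Corollary 5.1(b) cannot be increased.*

**Detail.** The new Lagrangian is $L(x,v-Ax)$. The substitution $x(t)\mapsto e^{tA}x(t)$ matches the two actions and preserves the endpoints at $0$ and $\tau$. If $n=2$ and $A_0$ is rotation by a right angle, it follows that

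$$H_\pm(x,y)=\tfrac\varepsilon2(|y|^2-|x|^2)\pm\tfrac\pi\tau\langle A_0x,y\rangle$$

are aliases of each other. For $\varepsilon>0$ both satisfy (B1)–(B3), and their Hessians have norm $(\varepsilon^2+\pi^2/\tau^2)^{1/2}$. □

**Example 5.3** (a degenerate saddle point). *The strict inequality in (B2) cannot be omitted from Theorem 2.3(b).*

**Detail.** With $A_0$ as above, take

$$H(x,y)=\tfrac{2\pi}\tau\langle A_0x,y\rangle+\tfrac12|y|^2+\varepsilon\chi(y).$$

Here $\chi$ is smooth, is supported in an annulus about $0$, and has mean zero on each circle about $0$. For small $\varepsilon$, $H$ is admissible and satisfies (B1). By [1; Example 5.2], $K(\tau,\xi,\eta)=\langle\xi,\eta\rangle-\frac\tau2|\eta|^2$, whatever $\chi$ is. The Hessian at $0$ is also independent of $\chi$, and the annulus can be arbitrarily small. □

The last result shows why behavior at infinity had to enter the proof.

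**Theorem 5.4** (flexibility). *Let $H$ be admissible and $C^\infty$, with $H_{yy}$ positive definite and $H_{xx}$ negative definite everywhere, and with a saddle point $\bar z$. Let $O$ be a nonempty open set.*

(a) *Suppose every trajectory through $O$ escapes to infinity in finite time, both forward and backward. Then $H$ has $C^\infty$ aliases $\tilde H$ that agree with it near $\bar z$ but not on $O$. The differences $\tilde H-H$ span an infinite-dimensional space.*

(b) *Suppose (B1) holds, and let $Y$ be bounded. Then some admissible $C^\infty$ Hamiltonian $\tilde H$ agrees with $H$ near $\bar z$ but not on $O$, and has $\tilde K(\tau,\cdot,\cdot)=K(\tau,\cdot,\cdot)$ on $Y$.*

**Proof.** Both parts use one construction. Let $W\subset O$ be an open ball and $\mathcal I$ a finite interval of integers containing $0$. Suppose the sets $W_k=S_{k\tau}W$, $k\in\mathcal I$, are defined, are pairwise disjoint, and omit $\bar z$. Choose $\chi\in C_c^\infty(W)$ whose Poisson bracket with $H$ is not identically zero. This is possible in any subball, since $\nabla H$ vanishes only at $\bar z$. Extend $\chi$ to $W_k$ as $\chi\circ S_{-k\tau}$, and by zero elsewhere.

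Let $\psi$ be the time-$\varepsilon$ map of the Hamiltonian flow of this function, and put $\tilde H=H\circ\psi$. For small $\varepsilon\ne0$, the difference $\tilde H-H$ is small in $C^2$, has support in a fixed compact set omitting $\bar z$, and is nonzero somewhere in $W$. Hence $\tilde H$ is admissible. Its flow is $\psi^{-1}S_t\psi$. Since $S_\tau$ is symplectic, it commutes with $\psi$ on $W_k$ whenever $k,k+1\in\mathcal I$. Also, both kernels equal $\langle\bar x,\bar y\rangle-\tau H(\bar z)$ at $(\tau,\bar z)$, by Proposition 2.1.

For (a), let $\mathcal I(z)$ be the finite set of integers $k$ for which $S_{k\tau}z$ is defined. Each set $\{z\mid k\in\mathcal I(z)\}$ is open. By Baire's theorem, the sets $\mathcal I(z)$ are uniformly bounded on some nonempty open subset of $O$. Near a point where their cardinality is greatest, they equal a fixed $\mathcal I$. Take $W$ there, small enough that its images are disjoint. Whenever $S_\tau z$ is defined, $z$ belongs to $\bigcup W_k$ if and only if $S_\tau z$ does. Thus $\psi^{-1}S_\tau\psi=S_\tau$, with the same domain. By Proposition 2.1(b) the two slices have the same subgradients, so they coincide. Functions $\chi$ supported in disjoint subballs give linearly independent differences.

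For (b), note that (B2) holds, and normalize as in §2. We may take $Y$ to be a ball about $0$. By (3.1), the endpoints of trajectories with $(x(\tau),y(0))\in Y$ lie in a compact set $Y'$. Choose $z_0\in O$ with $H(z_0)\ne0$. Since $H$ is conserved, Proposition 3.3(b) shows that $S_{k\tau}z_0$ is unbounded in both directions. We can therefore choose $\mathcal I$, and a small ball $W$ about $z_0$, so that the first and last of the sets $W_k$ miss $Y'$. Then $\psi^{-1}S_\tau\psi z=S_\tau z$ whenever $z,S_\tau z\in Y'$. The slices have the same gradient on $Y$ and the same value at $0$, so they agree on $Y$. □

Part (a) applies already for $n=1$, to

$$H(x,y)=\tfrac12y^2+\tfrac14y^4-\tfrac12x^2-\tfrac14x^4.$$

On a trajectory with $y>|x|$, the velocity $\dot x=y+y^3$ exceeds both a positive constant and $|x|^3$. Thus $x$ crosses the whole line in finite time. All of (B1)–(B3) hold except global existence, yet there are aliases with the same Hessian that differ from $H$ arbitrarily near the saddle point.

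Two questions are left open. We do not know whether (B3) can be dropped from Theorem 2.3(c); for problems with bounded controls, our results give only the local conclusion. Nor do we know what should replace the Hessian when $H$ is nonsmooth at its saddle point.

## References

1. R.T. Rockafellar and P.R. Wolenski, "Convexity in Hamilton-Jacobi theory 2: envelope representations," SIAM J. Control Optim. 39 (2000), 1351–1372.
2. R.T. Rockafellar and P.R. Wolenski, "Convexity in Hamilton-Jacobi theory 1: dynamics and duality," SIAM J. Control Optim. 39 (2000), 1323–1350.
3. R.M. Colombo and V. Perrollaz, "Initial data identification in conservation laws and Hamilton-Jacobi equations," arXiv:1903.06448.
4. C. Esteve and E. Zuazua, "The inverse problem for Hamilton-Jacobi equations and semiconcave envelopes," arXiv:2003.06914.
5. A. Misztela and S. Plaskacz, "An initial condition reconstruction in Hamilton-Jacobi equations," arXiv:2001.00864.
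6. S. Yakovenko, "Bellman semigroups. Quarante ans d'après," arXiv:2610.41436.
7. P.C.B. Phillips, "The problem of identification in finite parameter continuous time models," J. Econometrics 1 (1973), 351–362.
8. Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves and Y. Yuan, "A sampling theorem for exact identification of continuous-time nonlinear dynamical systems," arXiv:2204.14021.
9. R.T. Rockafellar, "Generalized Hamiltonian equations for convex problems of Lagrange," Pacific J. Math. 33 (1970), 411–428.
10. R.T. Rockafellar, "Saddle points of Hamiltonian systems in convex problems of Lagrange," J. Optim. Theory Appl. 12 (1973), 367–390.
11. H. Hess, "Connections on symplectic manifolds and geometric quantization," Lecture Notes in Math. 836, Springer, 1980, 153–166.
12. M. Kanai, "Geodesic flows of negatively curved manifolds with smooth stable and unstable foliations," Ergodic Theory Dynam. Systems 8 (1988), 215–239.
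13. J.-P. Otal, "Sur la géométrie symplectique de l'espace des géodésiques d'une variété à courbure négative," Rev. Mat. Iberoamericana 8 (1992), 441–456.
14. M.H.A. Newman, "A theorem on periodic transformations of spaces," Quart. J. Math. 2 (1931), 1–8.
15. R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
16. A.F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
17. N.J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008.
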